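\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bg}{\mathbf g}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{The cost of enforcing coverage on every group:\\
a discrepancy dimension for online conformal prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
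\maketitle

\begin{abstract}
Suppose that prediction sets are issued one at a time, and that their errors are tracked on each member of a family of overlapping groups. Whatever the data, the number of errors in every group must stay within $W$ of its nominal value for $T$ rounds. Even an exactly calibrated oracle fluctuates on the scale $\sqrt T$, so a smaller $W$ can be met only by departing from the oracle. For a single group, Gui, Barber and Ma showed that about $T/W$ departures are necessary and sufficient.

We determine this cost for every finite family of groups. Up to logarithmic factors in $W$, it is $\sqrt{T\,d(W/\sqrt T)}$, where $d$ is a scale-sensitive dimension defined by the combinatorial discrepancy of the family. The upper bound is attained by a wrapper around an arbitrary predictor. It needs i.i.d.\ covariates, but no knowledge of their distribution and no assumption on the responses. For $W=T^{1-\beta}$ and $\beta>1/2$, the exponent of the cost is $\beta$ for boxes and $1/2+p(\beta-1/2)$ for halfspaces in dimension $p$, until it reaches one. If covariates may depend on past responses, the transition at $\beta=1/2$ becomes discontinuous: with only $O(\log T)$ groups, every algorithm that meets the constraint can be made asymptotically no better than a coin that ignores the data.
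\end{abstract}

\section{Introduction}

At each round $t=1,\dots,T$, an online algorithm $\cC$ sees a covariate $X_t\in\cX$, issues a set $\cC_t(X_t)\subseteq\cY$, and then sees the response $Y_t$. Its error is
\[
 e_t=e_t^{\cC}=\ind\{Y_t\notin\cC_t(X_t)\},
\]
and the nominal error rate is $\alpha\in(0,1)$. A correct overall rate can hide poor coverage of a region or a demographic category. We therefore fix a finite family $\cG$ of measurable subsets of $\cX$, called groups, and identify each with its indicator $g:\cX\to\{0,1\}$. Groups may overlap, and $\cX$ itself is one of them. Coverage on $\cG$ can be given a stochastic meaning or an adversarial one.

\subsection{The stochastic setting: instantaneous coverage on every group}

Let $\cH_t$ be generated by the data up to time $t$, together with any auxiliary randomness used so far by the oracle and baseline predictors introduced below. A law $\PP$ has \emph{i.i.d.\ covariates} if each $X_t$ has the same distribution $\mu$ and is independent of $\cH_{t-1}$. The response may depend on $X_t$ and the past in any way. This includes i.i.d.\ data and arbitrary drift in the conditional law of the response.

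An \emph{oracle} is a predictor $\cC^*$, possibly depending on $\PP$, whose errors satisfy
\begin{equation}\label{eq:oracle}
 \EE\bigl[g(X_t)(e_t^*-\alpha)\mid\cH_{t-1}\bigr]=0\qquad\text{for all }g\in\cG,\ t\le T.
\end{equation}
Thus its coverage given the past is exactly $1-\alpha$ within each group. Following \cite{GBM}, we compare two predictors through their disagreement
\[
 \ell_T(\cC,\cC')=\sum_{t=1}^T|e_t^{\cC}-e_t^{\cC'}|.
\]

\subsection{The adversarial setting: long-run coverage on every group}

Put $E_t(g)=\sum_{s\le t}g(X_s)(e_s-\alpha)$. Let $\cA_W$ be the class of randomized online algorithms such that, on every fixed data sequence,
\begin{equation}\label{eq:constraint}
 \max_{t\le T}\ \max_{g\in\cG}|E_t(g)|\le W\qquad\text{with probability at least }1-1/T.
\end{equation}
The width $W=\kappa T^{1-\beta}$ corresponds to a long-run coverage error of order $T^{-\beta}$. Throughout, the data do not react to the algorithm's internal randomness. Section~\ref{sec:feedback} shows that such randomness is in general necessary for $\beta>1/2$.

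\subsection{Truncation revisited}

For $\cG=\{\cX\}$, Gui, Barber and Ma \cite{GBM} found the smallest oracle disagreement compatible with a long-run constraint. It has order $T^{\max\{1/2,\beta\}}$, where $\sqrt T$ pays for learning and $T^\beta$ pays for the constraint. Their algorithm truncates a baseline predictor. It outputs $\cY$ when the error count is about to be too high, and $\varnothing$ when it is about to be too low.

This rule breaks down when groups overlap, because one point can lie both in a group with too many errors and in a group with too few. Truncating separately on each intersection of groups avoids the conflict, but it can multiply the width by the number of intersections. The group-conditional methods of \cite{Bastani,RKR,AJT,Bharti} handle overlaps, and their guarantees have width at least of order $\sqrt T$.

\paragraph{Core question.}
The answer for many groups must depend on how they overlap.
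\begin{quote}
Which property of $\cG$ determines how closely an algorithm in $\cA_W$ can follow an oracle?
\end{quote}
We show that it is combinatorial discrepancy. For the dimension $d$ defined below, the cost of the constraint is
\begin{equation}\label{eq:preview}
 \sqrt{T\,d\bigl(W/\sqrt T\bigr)},
\end{equation}
up to a constant factor in the cost and a polylogarithmic factor in $W$.

\paragraph{Paper organization.}
Section~\ref{sec:main} defines the dimension and states the matching bounds. Section~\ref{sec:feedback} treats covariates that depend on past responses. Section~\ref{sec:examples} evaluates \eqref{eq:preview} for several families. Proofs are in the appendices.

\section{Oracle disagreement under group constraints}\label{sec:main}

We assume $T\ge3$ and write $L=\log(T|\cG|)$ and $\nu=\min\{\alpha,1-\alpha\}$. The positive constants $c,C$ depend only on $\alpha$. Define
\[
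 \Delta(k)=\max_{1\le j\le k}\ \max_{g_1,\dots,g_j\in\cG}\ \max_{x_1,\dots,x_j\in\cX}
 \bigl|\det\bigl(g_a(x_b)\bigr)_{a,b\le j}\bigr|^{1/j}.
\]
This function is nondecreasing. Since $\cX\in\cG$, Hadamard's inequality gives $1\le\Delta(k)\le\min\{k,|\cG|\}^{1/2}$.

\begin{definition}
The \emph{discrepancy dimension} $d(\eps)$ of $\cG$ at scale $\eps>0$ is the largest integer $d\ge0$ such that $\Delta(k)\ge\eps\sqrt k$ for all $1\le k\le d$.
\end{definition}

To explain the name, let
\[
 D(k)=\max_{j\le k}\ \max_{x_1,\dots,x_j}\ \min_{\sigma\in\{\pm1\}^j}\ \max_{g\in\cG}\Bigl|\sum_i\sigma_ig(x_i)\Bigr|
\]
be the usual discrepancy function. By \cite{LSV} and \cite{JR}, the latter sharpening \cite{Mat13},
\begin{equation}\label{eq:detlb}
 \Delta(k)/2\le D(k)\le C\sqrt{\log(2k)\log(2|\cG|)}\;\Delta(k).
\end{equation}
Random signs on $k$ points have imbalance about $\sqrt k$. So, up to logarithms, $d(\eps)$ is the number of points needed before well-chosen signs can always improve on random ones by the factor $\eps$. We use \eqref{eq:detlb} only in the examples.

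\subsection{Hardness of following an oracle}

\begin{theorem}\label{thm:lower}
For every $\cG$, every $W>0$ and every $T\ge C$, there is a distribution $\mu$ on $\cX$ with the following property. Under every law with i.i.d.\ covariates from $\mu$, every $\cC\in\cA_W$ and every oracle $\cC^*$ satisfy
\[
 \EE\,\ell_T(\cC,\cC^*)\ge c\,\min\Bigl\{T,\ \sqrt{T\,d\bigl(CW/\sqrt T\bigr)}\Bigr\}.
\]
\end{theorem}

The algorithm may know the law and the oracle. The idea is that a large determinant confines the error counts to a parallelepiped of small volume. If the determinant is extremal, a whole neighborhood of this parallelepiped is also small, and the oracle's counts usually fall outside it.

The same lower bound holds for $\sum_t\EE|p_t-\alpha|$, where $p_t$ is the algorithm's error probability given $X_t$, the past data and its own past randomness. Indeed, flipping $e_t$ with conditional probability $|p_t-\alpha|$ produces an oracle for the enlarged filtration, and the proof applies to it.

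\subsection{A wrapper attains the minimax rate}

A \emph{wrapper} $\Gamma$ modifies a baseline predictor $\cC^0$. At round $t$ it sees the group memberships of $X_1,\dots,X_t$ and the baseline's past errors. It then outputs $\cC_t^0(X_t)$, $\cY$ or $\varnothing$, possibly at random. Truncation is an example. For a sufficiently large constant $C$, put
\begin{equation}\label{eq:k}
 k=1+d\Bigl(\frac{W}{CL^6\sqrt T}\Bigr).
\end{equation}

\begin{theorem}\label{thm:upper}
Suppose $k\le T$. There is a wrapper $\Gamma$, depending only on $(\cG,T,W,\alpha)$, such that $\Gamma\circ\cC^0\in\cA_W$ for every baseline $\cC^0$. Moreover, under every law with i.i.d.\ covariates and for every oracle $\cC^*$,
\[
 \EE\,\ell_T(\Gamma\circ\cC^0,\cC^*)\le2\,\EE\,\ell_T(\cC^0,\cC^*)+\sqrt{Tk}+2.
\]
\end{theorem}

The baseline may be miscalibrated, and it may retrain any model at every round. The factor $2$ is the one that \cite{GBM} obtained for a single group.

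The two theorems separate learning from enforcement. Take any model consisting of laws with i.i.d.\ covariates, in which every covariate distribution occurs and every law has a designated nonempty family of oracles. Let $R_T(W)$ be the minimax expected disagreement with the closest designated oracle over $\cA_W$. Let $R_T^0$ be the same quantity over all algorithms. If $T\ge C$ and $k\le T$, then
\[
 \max\Bigl\{R_T^0,\ c\sqrt{T\,d(CW/\sqrt T)}\Bigr\}\le R_T(W)\le2R_T^0+\sqrt{Tk}+2.
\]
When $W>CL^6\sqrt T$ we have $k=1$, so no family of groups costs more than order $\sqrt T$ to enforce. When $k>T$, Theorem~\ref{thm:lower} gives a linear cost at a width smaller by a factor $O(L^6)$. The bounds therefore cover the whole range of widths.

The wrapper is obtained from the minimax theorem. Against a prior on the data law, it predicts which group will be the first to violate its constraint, and with which sign. It intervenes when the current point has enough expected influence on that group. The main difficulty is that $\mu$ is unknown and the responses may depend on it. We handle this by canceling the random part of the errors with fictitious corrections at \emph{past} covariates. A uniform comparison of empirical and population $L_1$ norms then shows that real interventions can do as well.

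\subsection{An explicit rule for exogenous covariates}

Theorem~\ref{thm:upper} is an existence result. When the error probability can be set exactly, the same cost is attained by an explicit rule, and the covariates can form any fixed sequence.

\begin{theorem}\label{thm:explicit}
Suppose $k\le T$. There is a rule, computable from $k$ in time polynomial in $T$ and $|\cG|$, that maps $(x_1,\dots,x_t,e_1,\dots,e_{t-1})$ to a level $\alpha_t\in[0,1]$ and has the following property. For every fixed sequence $x_1,\dots,x_T$, if $e_t$ is Bernoulli$(\alpha_t)$ given the earlier errors, then with probability at least $1-1/T$,
\[
 \max_{t,g}|E_t(g)|\le W/3
 \qquad\text{and}\qquad
 \max_t|\alpha_t-\alpha|\le\nu\sqrt{k/T}.
\]
\end{theorem}

The rule has two uses. First, it can be run on any data by outputting $\varnothing$ with probability $\alpha_t$ and $\cY$ otherwise. We call this the \emph{fallback}. Any algorithm that switches to a fresh copy of the fallback once $\max_g|E_t(g)|>W/2$ belongs to $\cA_W$, since $k\le T$ forces $W\ge6$.

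Second, suppose that the scores are i.i.d., nonatomic and independent of the covariate sequence. Smoothed conformal $p$-values are then i.i.d.\ uniform \cite{VGS}. Running smoothed split conformal prediction at level $\alpha_t$ therefore satisfies the hypothesis of the theorem. Its expected disagreement with the level-$\alpha$ version is at most $\sqrt{Tk}+1$. Here the group constraints are met through small changes of the nominal level alone.

\section{Comparing to covariates that depend on past responses}\label{sec:feedback}

In forecasting, the next covariate is often computed from earlier responses. Neither upper bound above covers this case, and the next result shows that neither can.

Let $m=\lceil2\log_2T\rceil+2$, $\cX=\{-1,0,1\}^m$ and $\cY=[0,1]$. Let $\cG$ consist of $\cX$ and the $2m$ groups $\{x_j=1\}$ and $\{x_j=-1\}$. Since $\Delta(k)=O(\sqrt{\log T})$, the cost under i.i.d.\ covariates is at most $\sqrt T+T/W$, up to logarithms.

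\begin{theorem}\label{thm:feedback}
For this family and every $\cC\in\cA_W$, there is a law under which the $Y_t$ are i.i.d.\ uniform, $X_t$ is a function of $Y_1,\dots,Y_{t-1}$, and the oracle $\cC_t^*=[0,1-\alpha]$ satisfies
\[
 \EE\,\ell_T(\cC,\cC^*)\ge2\alpha(1-\alpha)T-(2W+2)\sqrt{mT}.
\]
Moreover, $\cA_W$ contains no deterministic algorithm if $2W+2<\nu\sqrt{T/m}$.
\end{theorem}

A coin that outputs $\varnothing$ with probability $\alpha$ and $\cY$ otherwise has expected disagreement exactly $2\alpha(1-\alpha)T$. For every fixed $\beta>1/2$, no constrained algorithm improves on this coin to first order in the worst case. For $\beta<1/2$, the oracle itself obeys the bound in \eqref{eq:constraint} with high probability under all these laws, by Azuma's inequality. The cost of enforcement thus jumps from negligible to linear at $\beta=1/2$.

\section{Examples}\label{sec:examples}

Take $W=\kappa T^{1-\beta}$ with $1/2<\beta<1$, so that $\eps=\kappa T^{1/2-\beta}$. The table ignores logarithmic factors, treats $\kappa$ and $p$ as fixed, and applies while the displayed cost is polynomially smaller than $T$.

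\begin{center}
\begin{tabular}{llll}
\toprule
Groups & $\Delta(k)$ & $d(\eps)$ & Cost\\
\midrule
One group, or intervals in $\{1,\dots,T\}$ & $1$ & $\eps^{-2}$ & $T^\beta$\\
Axis-parallel boxes in $\{1,\dots,T\}^p$ & $1$ & $\eps^{-2}$ & $T^\beta$\\
$\{x_j=1\}$ for $j\le m$, in $\{0,1\}^m$ & $\min\{k,m\}^{1/2}$ & $m\eps^{-2}$ & $\sqrt m\,T^\beta$\\
Halfspaces in $\{1,\dots,T\}^p$ & $k^{1/2-1/(2p)}$ & $\eps^{-2p}$ & $T^{1/2+p(\beta-1/2)}$\\
\bottomrule
\end{tabular}
\end{center}

The first row follows from total unimodularity and recovers the exponent of \cite{GBM}. The second follows from \eqref{eq:detlb} and the polylogarithmic discrepancy of boxes \cite{Mat99}. The third follows from Hadamard's inequality and Hadamard matrices. The last follows from \eqref{eq:detlb}, Alexander's lower bound for grids \cite{Alex} and Matou\v sek's upper bound \cite{Mat95}.

Boxes and halfspaces both have VC dimension of order $p$, so VC theory does not distinguish them. Yet protecting all boxes costs essentially as much as protecting one group, while protecting all halfspaces already has nearly linear cost at $\beta=1/2+1/(2p)$.

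\section{Related work}

\paragraph{The cost of long-run coverage.}
Adaptive conformal inference \cite{GC} introduced long-run guarantees for arbitrary sequences. The question studied here, the disagreement criterion and the form of Theorem~\ref{thm:upper} come from \cite{GBM}. Liang, Ren and Chen \cite{LRC} find the same transition for a squared-error criterion and attain it by adjusting the nominal level. Liu \cite{Liu} determines the cost of a one-sided constraint in terms of set size. These results concern marginal coverage, where they are sharper than ours by logarithmic factors.

\paragraph{Group-conditional coverage.}
Batch methods for overlapping groups include \cite{Jung,GCC}. Online methods with adversarial guarantees include \cite{Bastani,RKR,AJT,Bharti}. Areces et al.\ \cite{Areces} combine an adversarial guarantee with convergence of conditional coverage under a linear quantile model. We are not aware of an earlier characterization, for general families of groups, of the cost of widths below $\sqrt T$.

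\paragraph{Online discrepancy and biased coins.}
If the baseline is ignored, satisfying \eqref{eq:constraint} is an online discrepancy problem. Polylogarithmic bounds for vectors of bounded length are known for i.i.d.\ inputs \cite{BJMSS} and for oblivious inputs \cite{ALS}. Nikolov, Tang and Ullman \cite{NTU} use online matrix factorization to compete with hereditary discrepancy. The feasibility of narrow constraints is therefore essentially known. Theorem~\ref{thm:explicit} follows the same route of factorizing online and then balancing, with the walk of \cite{ALS}. What it adds is that the unbalanced remainder of an \emph{approximate} factorization can be tolerated, which gives the optimal bias. The conflict between balance and bias goes back to sequential trial design \cite{BH,Efron}. Theorem~\ref{thm:feedback} applies the orthogonal-vector adversary of balancing games \cite{Spencer} to the algorithm's mean.

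\paragraph{Proof techniques.}
Our use of the minimax theorem is modeled on Hart's proof of calibration \cite{Hart}. We also use greedy bases as in \cite{DPW}, the contraction argument for $\ell_1$ sampling in \cite{CP}, online load balancing \cite{Aspnes}, and the trace inequality behind AdaGrad \cite{DHS}. The forms we need are proved below.

\section{Discussion}

Under i.i.d.\ covariates, one combinatorial quantity determines the cost of long-run coverage for every finite family of groups, and this cost adds to the cost of learning. With feedback from responses to covariates, even a very small family can make widths below $\sqrt T$ incompatible with following an oracle.

Our bounds assume a known horizon and match only up to a factor $O(L^6)$ in the width. The wrapper of Theorem~\ref{thm:upper} uses full and empty sets, as truncation does, and we do not have an efficient implementation of it. It remains open whether an efficient rule that only changes the nominal level can be equally robust to an arbitrary baseline.

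\appendix

\section{Proof of the lower bound}

The proof rests on a counting bound.

\begin{lemma}\label{lem:count}
Let $B$ be an $n\times n$ matrix with $|\det B|=\Delta^n>0$, all of whose $j\times j$ minors have absolute value at most $\Delta^j$ for every $j$. Let $h\ge\max\{1,W/\Delta\}$. Then every translate of $\mathbb Z^n$ has at most $(128h)^n$ points within $\ell_1$ distance $hn$ of $Q=\{y:\|By\|_\infty\le2W\}$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 1: choose the distribution.}
Let $C_0\ge1$ be such that every atom of Binomial$(N,\alpha)$ is at most $C_0/\sqrt{N+1}$, for all $N\ge0$. Put $C=2(512C_0)^2$ and, in this proof only,
\[
 k=\min\{d(CW/\sqrt T),\lfloor T/C\rfloor\}.
\]
We may assume $k\ge1$. Then $\Delta:=\Delta(k)\ge CW\sqrt{k/T}$. Let $B=(g_a(x_b))$ be an $n\times n$ matrix attaining $\Delta$, with $n\le k$. By maximality it satisfies the hypothesis of Lemma~\ref{lem:count}. Let $\mu$ be uniform on $x_1,\dots,x_n$.

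Since $B$ is invertible, \eqref{eq:oracle} gives $\PP(X_t=x_b,\,e_t^*=1\mid\cH_{t-1})=\alpha/n$ for each $b$. Hence the pairs $(X_t,e_t^*)$ are i.i.d., with $e_t^*$ Bernoulli$(\alpha)$ and independent of $X_t$.

\paragraph{Step 2: bound the disagreement on one block.}
Let $h=\max\{1,W/\Delta\}$ and $q=\lceil(512C_0h)^2\rceil\le Ch^2$. On a block of $nq$ consecutive rounds, let $N_b$ count the visits to $x_b$. Let $y_b$ and $y_b^*$ be the sums of $e_t-\alpha$ and $e_t^*-\alpha$ over these visits.

Given the covariates, $y^*$ lies in a translate of $\mathbb Z^n$, and its atoms are at most $\prod_bC_0(N_b+1)^{-1/2}$. The multinomial formula gives
\[
 \EE\prod_b\frac1{N_b+1}\le\frac{(nq)!\,n^n}{(nq+n)!}\le q^{-n}.
\]
By Lemma~\ref{lem:count} and Jensen's inequality, $y^*$ is within $\ell_1$ distance $hn$ of $Q$ with probability at most $(128C_0h/\sqrt q)^n\le1/4$. On the other hand, $y\in Q$ with probability at least $1-1/T\ge1/2$. The block contains at least $\|y-y^*\|_1$ disagreements, so their expected number is at least $hn/4$.

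\paragraph{Step 3: sum over blocks.}
We have $nq\le Ck\max\{1,T/(C^2k)\}\le T$, so there are at least $T/(2nq)$ disjoint blocks. Also $h\le\sqrt{T/k}$. The expected disagreement is therefore at least $Th/(8q)\ge\sqrt{Tk}/(8C)$. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

The set $Q+[-2h,2h]^n$ is the zonotope generated by the columns of $[\,2WB^{-1},\ 2hI\,]$. Its volume is $2^n$ times the sum of the absolute values of the $\binom{2n}n\le4^n$ maximal minors of this matrix. By Jacobi's identity, a $j\times j$ minor of $B^{-1}$ is, up to sign, a complementary minor of $B$ divided by $\det B$. It is thus at most $\Delta^{-j}$ in absolute value. Each maximal minor is at most $(2W/\Delta)^j(2h)^{n-j}\le(2h)^n$, and the volume is at most $(16h)^n$.

Placing a unit cube around each lattice point shows that any translate of $Q+[-h,h]^n$ contains at most $(16h)^n$ lattice points. Finally, rounding toward zero covers the $\ell_1$ ball of radius $hn$ by the cubes $hz+[-h,h]^n$ with $z\in\mathbb Z^n$ and $\|z\|_1\le n$. There are at most $2^n\binom{2n}n\le8^n$ such cubes. \qed

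\section{Approximate factorization}\label{app:factor}

\subsection{Setting and notation}

Only group memberships matter for the upper bounds, so we may take $\cX$ finite. Write $\bg(x)=(g(x))_{g\in\cG}$ and $\mu[f]=\int f\,d\mu$. For $\theta\in\RR^\cG$, write $\theta(x)=\ip\theta{\bg(x)}$, and let $\|\theta\|_1$ be the norm of the coefficient vector. Unlabeled norms are Euclidean. The letter $K$ denotes an absolute constant that may change between occurrences.

\begin{lemma}\label{lem:factor}
Let $k\le T$. For every distribution $\mu$ on $\cX$, there are vectors $u_g$ and $v(x)$, of dimension at most $T^2$, and functions $h_g$ such that
\[
 g(x)=\ip{u_g}{v(x)}+h_g(x),\quad\|u_g\|\le1,\quad\|v(x)\|\le KL^{3/2}\Delta(k),\quad\mu[h_g^2]\le7\Delta(k)^2/k.
\]
\end{lemma}

From now on $k$ is given by \eqref{eq:k}. With $\eps=W/(CL^6\sqrt T)$, the definition of $d$ gives $1\le\Delta(k)<\eps\sqrt k$. Let $c_0>0$ be a small constant depending on $\alpha$, and put
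\[
 \pi=\sqrt{k/T}\le1,\qquad V=KL^{3/2}\eps\sqrt k\ge1,\qquad w=\frac{L^2V}{c_0\pi}.
\]
Taking $C=K/c_0^2$ in \eqref{eq:k}, with the same $K$, gives
\begin{equation}\label{eq:scales}
 V/w=c_0\pi L^{-2},\qquad L^{5/2}w=c_0W.
\end{equation}
By the lemma, every $\mu$ admits a decomposition with
\begin{equation}\label{eq:factor}
 g=\ip{u_g}v+h_g,\qquad\|u_g\|\le1,\qquad\|v(x)\|\le V,\qquad\mu[h_g^2]\le w^2/T.
\end{equation}
In particular $|h_g|\le2V$. The constants $K$ below do not depend on $c_0$, which is chosen last.

\subsection{Proof of Lemma~\ref{lem:factor}}

\paragraph{Step 1: build a greedy basis.}
Write $\Delta=\Delta(k)$. Choose $g_j\in\cG$ farthest in $L_2(\mu)$ from the span of $g_1,\dots,g_{j-1}$, and call this distance $\rho_j$. The $\rho_j$ are nonincreasing. For $j\le k$ and independent $X_b\sim\mu$, the Cauchy--Binet formula gives
\[
 \rho_j^{2j}\le\prod_{i\le j}\rho_i^2=\det\bigl(\mu[g_ag_b]\bigr)_{a,b\le j}
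 =\frac1{j!}\,\EE\Bigl[\det\bigl(g_a(X_b)\bigr)_{a,b\le j}^2\Bigr]\le\frac{\Delta^{2j}}{j!}.
\]
Since $j!\ge(j/3)^j$, we get $\rho_j^2\le3\Delta^2/j$.

Let $f_1,\dots,f_{k-1}$ be the Gram--Schmidt basis, stopping early if a distance is zero. Put $u_g=(\sqrt i\,\mu[gf_i])_i$, $v=(f_i/\sqrt i)_i$ and $H=\sum_{j\le k}1/j$. Then $\ip{u_g}v$ is the projection of $g$ onto the span of the basis, and
\[
 \|u_g\|^2=\sum_j\sum_{i\ge j}\mu[gf_i]^2\le\sum_{j\le k}\rho_j^2\le3H\Delta^2,\qquad
 \mu[\|v\|^2]\le H,\qquad\mu[(g-\ip{u_g}v)^2]\le\frac{3\Delta^2}k.
\]

\paragraph{Step 2: make the bound on $v$ uniform.}
Use this decomposition only where $\|v\|^2\le2H$, a set of mass at least $1/2$. Repeat Step~1 for $\mu$ conditioned on the remaining points, in new orthogonal coordinates. After at most $\lceil\log_2k\rceil$ stages the remaining mass is at most $1/k$, and there we set $v=0$.

The concatenated vectors satisfy $\|u_g\|^2\le3H\Delta^2\lceil\log_2k\rceil$ and $\|v(x)\|^2\le2H$. The mean squared remainder is at most $2\cdot3\Delta^2/k+1/k\le7\Delta^2/k$. Rescaling $u_g$ and $v$ proves the lemma. \qed

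\section{Proof of the wrapper upper bound}

We use two lemmas. The first compares a sample with the population, uniformly over linear combinations of groups.

\begin{lemma}[Comparison of $L_1$ norms]\label{lem:transfer}
Let $X_1,\dots,X_n$ be i.i.d.\ from $\mu$, with $n\le T$. With probability at least $1-T^{-4}$,
\[
 \sum_{i\le n}|\theta(X_i)|\le6n\,\mu[|\theta(\cdot)|]+K\sqrt L\,w\,\|\theta\|_1\qquad\text{for all }\theta\in\RR^\cG.
\]
\end{lemma}

The second cancels martingale noise by small corrections placed at past covariates. For $t\ge2$, let $n_t$ be the largest power of two strictly below $t$.

\begin{lemma}[Fictitious corrections]\label{lem:track}
Let the law of $(X_t)$ be a finite mixture of i.i.d.\ laws. Let $X_t$ and $r_t\in[-1,1]$ be adapted to a filtration $(\cF_t)$, and put
\[
 m_t=r_t\bg(X_t)-\EE[r_t\bg(X_t)\mid\cF_{t-1}].
\]
There are $\cF_{t-1}$-measurable numbers $\psi_t(i)$ with $|\psi_t(i)|\le KLV/w$ such that $c_1=0$ and $c_t=n_t^{-1}\sum_{i\le n_t}\psi_t(i)\bg(X_i)$ satisfy, with probability at least $1-T^{-4}$,
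\[
 \max_{s\le T}\Bigl\|\sum_{t\le s}(m_t-c_t)\Bigr\|_\infty\le KL^2w.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Step 1: reduce to a known prior.}
Write $e_t^0$ for the baseline errors, $e_t$ for the wrapped errors and $r_t=e_t-\alpha$. Let $\tau$ be the first $t$ with $\max_g|E_t(g)|>W/2$, with $\tau=\infty$ if there is none. It suffices to find a wrapper such that
\begin{equation}\label{eq:goal}
 \EE\sum_t|e_t-e_t^0|+T\,\PP(\tau\le T)-\EE\sum_t|e_t^0-e_t^*|\le\pi T+2
\end{equation}
for every \emph{environment}, meaning a law with i.i.d.\ covariates together with a baseline and an oracle. Indeed, switching to the fallback after $\tau$ gives membership in $\cA_W$ by Theorem~\ref{thm:explicit}, and adds at most $T\ind\{\tau\le T\}$ disagreements. The triangle inequality then gives the theorem.

There are finitely many deterministic wrappers. The left side of \eqref{eq:goal} is bounded and is linear in a mixture of them. By the minimax theorem and compactness of the simplex, it suffices to prove \eqref{eq:goal} on average over an arbitrary finitely supported prior on environments, with a wrapper that depends on the prior.

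Fix such a prior, and include it in all expectations. Let $\cF_t$ be generated by the covariates, the baseline errors and the wrapper's actions through round $t$.

\paragraph{Step 2: define the wrapper.}
For $\theta\in\RR^\cG$, the \emph{$\theta$-rule} acts as follows at a covariate $x$.
\begin{itemize}
\item With probability $\pi$, it outputs $\cY$ if $\theta(x)\ge0$ and $\varnothing$ otherwise.
\item Otherwise, it makes this same intervention with probability $\min\{1,T(|\theta(x)|-1)_+\}$, and keeps the baseline set with the remaining probability.
\end{itemize}
In the first branch $\theta(X_t)r_t\le-\nu|\theta(X_t)|$. In the second, $e_t$ minimizes $\theta(X_t)e+|e-e_t^0|$ over $e\in\{0,1\}$ up to an error $1/T$, whichever value $e_t^0$ takes. When $\theta(x)=0$, we allow the first branch to use any mixture of $\cY$ and $\varnothing$; both properties still hold.

On $\{\tau\le T\}$, let $\vartheta\in\RR^\cG$ be the signed coordinate vector of a group violated at time $\tau$, chosen by a fixed rule, so that $\ip\vartheta{E_\tau}>W/2$. Put $\Theta_t=T\vartheta\,\ind\{t\le\tau\le T\}$. We claim that some wrapper uses at each round the $\theta_t$-rule with
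\begin{equation}\label{eq:fixed}
 \theta_t=\EE[\Theta_t\mid\cF_{t-1}].
\end{equation}
Construct it backward in $t$. Fix a history through round $t-1$ whose data have positive probability. The conditional law of the future data does not depend on the wrapper, and the rules at later rounds are already defined. Hence the conditional mean of $\Theta_t$ is an affine function of the action probabilities at round $t$, with values in $\{\|\theta\|_1\le T\}$. The action probabilities allowed by the $\theta$-rule form a nonempty convex set whose graph in $\theta$ is closed. Kakutani's fixed point theorem gives \eqref{eq:fixed}.

\paragraph{Step 3: compare with the oracle.}
In the second branch, compare $e_t$ with $e_t^*$. Conditioning on the environment and the past, \eqref{eq:oracle} gives $\EE[\theta_t(X_t)(e_t^*-\alpha)]=0$. Summing both branches over $t$,
\begin{equation}\label{eq:drift}
 \EE\sum_t\bigl(\theta_t(X_t)r_t+|e_t-e_t^0|\bigr)
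 \le\EE\sum_t|e_t^0-e_t^*|+\pi T+1-\nu\pi\sum_t\EE|\theta_t(X_t)|.
\end{equation}

\paragraph{Step 4: bound the probability of a violation.}
Let $p=\PP(\tau\le T)$, and take $m_t,c_t$ from Lemma~\ref{lem:track}. By \eqref{eq:fixed} and the predictability of $c_t$,
\begin{equation}\label{eq:split}
 \frac{TW}2\,p\le\EE\sum_t\Theta_t(X_t)r_t
 =\EE\sum_t\theta_t(X_t)r_t+\EE\sum_t\ip{\Theta_t}{m_t-c_t}+\EE\sum_t\ip{\theta_t}{c_t}.
\end{equation}
For small $c_0$, \eqref{eq:scales} gives $|\psi_t(i)|\le\nu\pi/6$. In particular $\|m_t-c_t\|_\infty\le3$. The middle sum equals $T\ind\{\tau\le T\}\ip\vartheta{\sum_{t\le\tau}(m_t-c_t)}$, so its expectation is at most $KL^2wTp+3T^{-2}$.

For the last sum, apply Lemma~\ref{lem:transfer} to the first $n_t$ covariates, conditionally on the environment. Since the lemma is uniform in $\theta$, it applies to $\theta_t$. We have
\[
 \EE\,\mu[|\theta_t(\cdot)|]=\EE|\theta_t(X_t)|,\qquad\EE\|\theta_t\|_1\le Tp,\qquad\sum_{t\ge2}1/n_t\le KL.
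\]
On the exceptional event we use $\ip{\theta_t}{c_t}\le T$. This yields
\[
 \EE\sum_t\ip{\theta_t}{c_t}\le\nu\pi\sum_t\EE|\theta_t(X_t)|+KL^{3/2}wTp+T^{-2}.
\]
Insert these two bounds and \eqref{eq:drift} into \eqref{eq:split}. The terms involving $|\theta_t(X_t)|$ cancel, leaving
\[
 \EE\sum_t|e_t-e_t^0|+Tp\,(W/2-KL^2w)\le\EE\sum_t|e_t^0-e_t^*|+\pi T+2.
\]
By \eqref{eq:scales}, $W/2-KL^2w\ge1$ for small $c_0$. This proves \eqref{eq:goal}. \qed

\subsection{Proof of Lemma~\ref{lem:transfer}}

\paragraph{Step 1: symmetrize.}
Write $W_1=K\sqrt L\,w$, and let $(X_i')$ be an independent sample. If some $\theta$ violates the claim, Markov's inequality shows that, with conditional probability at least $1/2$,
\[
 \sum_i\bigl(|\theta(X_i)|-3|\theta(X_i')|\bigr)>W_1\|\theta\|_1.
\]
Write $a-3a'=2(a-a')-(a+a')$, and swap $X_i$ with $X_i'$ according to independent uniform signs $\sigma_i$. Separating the two samples bounds the failure probability by
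\begin{equation}\label{eq:sym}
 4\,\PP\Bigl(\sup_{\|\theta\|_1\le1}\Bigl\{2\sum_i\sigma_i|\theta(X_i)|-\sum_i|\theta(X_i)|-\frac{W_1}2\|\theta\|_1\Bigr\}>0\Bigr).
\end{equation}

\paragraph{Step 2: remove the absolute values.}
For any bounded functions $A,b$ of $\theta$,
\[
 \sup(A+|b|)=\max_\pm\,\sup(A\pm b),\qquad\sup(A-|b|)\le\min_\pm\,\sup(A\pm b).
\]
Hence replacing $\sigma_i|\theta(X_i)|$ by $\sigma_i\theta(X_i)$, one index at a time, can only increase \eqref{eq:sym}.

\paragraph{Step 3: split the signs.}
Condition on the sample and apply \eqref{eq:factor} to its empirical distribution. Let $M$ have rows $v(X_i)^\top$, and put $H=M(M^\top M+w^2I)^{-1}M^\top$. Then $0\preceq H\preceq I$ and $(H^2)_{ii}\le H_{ii}\le V^2/w^2$. Also $(I-H)M$ has operator norm at most $w/2$. So the vector $\hat g=(g(X_i))_i$ satisfies $\|(I-H)\hat g\|\le3w/2$.

By Hoeffding's inequality and \eqref{eq:scales}, with probability at least $1-T^{-4}/4$,
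\[
 \|H\sigma\|_\infty\le1/2\qquad\text{and}\qquad\max_g|\ip{(I-H)\sigma}{\hat g}|\le W_1/4.
\]
On this event, $2\sum_i\sigma_i\theta(X_i)\le\sum_i|\theta(X_i)|+W_1\|\theta\|_1/2$ for all $\theta$. \qed

\subsection{Proof of Lemma~\ref{lem:track}}

Fix a power of two $n<T$. Until Step~5, times $s,t$ range over the epoch $(n,\min\{2n,T\}]$.

\paragraph{Step 1: define schedules and loads.}
A \emph{schedule} for round $t$ is an array of real numbers $a_{t,s}(i)$, indexed by $s>t$ and $i\le n$. It specifies how an error at $X_t$ is to be canceled later using $X_1,\dots,X_n$. The part still outstanding in group $g$ at time $s\ge t$ is
\[
 \rho_{t,s}(g)=g(X_t)-\frac1n\sum_{t<s'\le s}\ \sum_{i\le n}a_{t,s'}(i)\,g(X_i).
\]
The schedule places load $\rho_{t,s}(g)^2/(80w^2)$ on the pair $(s,g)$ and load $a_{t,s}(i)^2w^2/(8V^2)$ on the pair $(s,i)$. Pairs for which these quantities are undefined receive no load. There are $N\le T(T+|\cG|)$ pairs.

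\paragraph{Step 2: find good schedules when $\mu$ is known.}
We show that, with probability at least $1-T^{-6}$, there exist schedules whose total load on each pair is at most $1$. Condition on the mixture component $\mu$ and use \eqref{eq:factor}. Put
\[
 \Sigma=\mu[vv^\top],\qquad\widehat\Sigma=\frac1n\sum_{i\le n}v(X_i)v(X_i)^\top,\qquad\gamma=w^2/n.
\]
Except with probability $(T^2+|\cG|)\exp(-w^2/(KV^2))$,
\begin{equation}\label{eq:sample}
 \Sigma\preceq2(\widehat\Sigma+\gamma I),\qquad\max_g\frac1n\sum_{i\le n}h_g(X_i)^2\le2\gamma.
\end{equation}
The second bound is Chernoff's inequality. The first is trivial if $\gamma\ge V^2$. Otherwise we use the matrix Chernoff bound \cite{Tropp}: a sum of independent positive semidefinite matrices of norm at most $R$, with total mean $I$, has least eigenvalue below $1/2$ with probability at most $\dim\cdot\exp(-1/(8R))$. Apply it to the matrices $n^{-1}(v(X_i)v(X_i)^\top+\gamma I)$, multiplied on both sides by $(\Sigma+\gamma I)^{-1/2}$, with $R=2V^2/w^2$.

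Condition on $X_1,\dots,X_n$ satisfying \eqref{eq:sample}. Let $G=I-w^{-2}\widehat\Sigma$, so that $0\preceq G\preceq I$, and take
\[
 a_{t,s}(i)=w^{-2}\ip{v(X_i)}{G^{s-t-1}v(X_t)}.
\]
For $\|u\|\le1$, summing a geometric series in the eigenbasis of $\widehat\Sigma$ gives
\begin{equation}\label{eq:geom}
 \sum_{j=0}^{n-1}u^\top G^j\Sigma G^ju\le2\sum_{j=0}^{n-1}u^\top G^{2j}(\widehat\Sigma+\gamma I)u\le4w^2.
\end{equation}
Thus $\EE\sum_ta_{t,s}(i)^2\le4V^2/w^2$, while $|a_{t,s}(i)|\le V^2/w^2$.

Next, let $b_g=n^{-1}\sum_ih_g(X_i)v(X_i)$. With $j=s-t$ and $y_j=w^{-2}\sum_{l=0}^{j-1}G^lb_g$, we have
\[
 \rho_{t,s}(g)=\ip{G^ju_g}{v(X_t)}+h_g(X_t)-\ip{y_j}{v(X_t)}.
\]
By \eqref{eq:sample}, $b_g=\widehat\Sigma^{1/2}\zeta$ for some $\zeta$ with $\|\zeta\|^2\le2\gamma$. On an eigenvector of $\widehat\Sigma$ with eigenvalue $\lambda$, the matrix $w^{-2}\sum_{l<j}G^l$ has eigenvalue at most $1/\max\{\lambda,\gamma\}$. Hence $y_j^\top(\widehat\Sigma+\gamma I)y_j\le4\gamma$. This gives $\|y_j\|\le2$ and $y_j^\top\Sigma y_j\le8\gamma$. Together with \eqref{eq:geom},
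\[
 \EE\sum_t\rho_{t,s}(g)^2\le3(4w^2+w^2+8w^2)\le40w^2,\qquad|\rho_{t,s}(g)|\le5V.
\]
Each total load is therefore a sum of independent terms in $[0,V^2/w^2]$ with mean at most $1/2$. Since $w^2/V^2\ge L^4/c_0^2$, Chernoff's inequality and a union bound prove the claim for small $c_0$.

\paragraph{Step 3: choose schedules online without knowing $\mu$.}
At round $t$, consider the schedules that place load at most $1$ on each pair. They form a compact set that contains the zero schedule. Choose one that minimizes $\Psi_t=\sum_\omega(3/2)^{\Lambda_t(\omega)}$, where $\Lambda_t(\omega)$ is the accumulated load on the pair $\omega$. This choice depends only on $X_1,\dots,X_t$.

Suppose that the schedules of Step~2 exist, with loads $\lambda_t^*(\omega)$. Write $\Lambda$ and $\Psi$ for the final values. Since $(3/2)^x-1\le x/2$ on $[0,1]$,
\[
 \Psi-N\le\sum_t\sum_\omega(3/2)^{\Lambda(\omega)}\lambda_t^*(\omega)/2\le\Psi/2.
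\]
So every final load is at most $\log_{3/2}(2N)\le KL$.

\paragraph{Step 4: define the corrections.}
For adapted $y_t$, write $[y_t]^\circ=y_t-\EE[y_t\mid\cF_{t-1}]$. Using the online schedules, set
\[
 \psi_s(i)=\sum_{n<t<s}[r_ta_{t,s}(i)]^\circ,
 \qquad\text{so that}\qquad
 \sum_{n<t\le s}(m_t-c_t)(g)=\sum_{n<t\le s}[r_t\rho_{t,s}(g)]^\circ.
\]
If $|y_t|\le1$, the inequality $\exp(x-x^2)\le1+x$ for $|x|\le1/2$ shows that $\exp\sum_t([y_t]^\circ/2-y_t^2/4)$ is a supermartingale. Hence, with probability at least $1-2\exp(-u)$,
\[
 \Bigl|\sum_t[y_t]^\circ\Bigr|\le\frac12\sum_ty_t^2+2u.
\]
Apply this with $u=KL$ to $y_t=r_t\rho_{t,s}(g)/(\sqrt{80}\,w)$ and to $y_t=r_ta_{t,s}(i)w/(\sqrt8\,V)$. In both cases $\sum_ty_t^2$ is at most a final load. With probability at least $1-2T^{-6}$, it follows that all $|\psi_s(i)|\le KLV/w$ and that all partial sums of $m_t-c_t$ in the epoch have sup norm at most $KLw$.

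\paragraph{Step 5: combine the epochs.}
Clip $\psi_s(i)$ at $\pm KLV/w$, which changes nothing on the event above. There are at most $\lceil\log_2T\rceil$ epochs, and $\|m_1\|_\infty\le2$. Summing over epochs proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:explicit}}

We keep the notation of Appendix~\ref{app:factor}. The rule first factorizes the covariate sequence online, and then balances the errors along the factorized part.

\paragraph{Step 1: sort rounds into tiers and groups into levels.}
For integers $i,j\ge0$, let $T_i=2^{-i}T$ and $N_j=2^{-j}|\cG|$. Put
\[
 J=\lfloor\log_2|\cG|\rfloor+1,\qquad V'=KLV,\qquad\lambda=6JV'^2/w^2.
\]
Every round is offered to tier $0$. Within each tier, every group has a level, initially $0$. When round $t$ is offered to tier $i$, we compute for each level $j$
\[
 a_t=\bigl(g(x_t)\ind\{g\text{ has level }j\}\bigr)_{g\in\cG},\qquad
 \gamma=\frac{N_jw^4}{T_iV'^2},\qquad
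 \Sigma_t=\Bigl(\gamma^2I+\gamma\sum_{s\le t}a_sa_s^\top\Bigr)^{1/2},
\]
\[
 P_t=\Sigma_t-\gamma I,\qquad y_t=\gamma^2\Sigma_t^{-2}a_t,\qquad z_t=a_t-y_t.
\]
We suppress $(i,j)$, and set $a_s=0$ for rounds not offered to the tier. The tier \emph{keeps} the round if the sum of $a_t^\top\Sigma_t^{-1}a_t$ over levels is at most $\lambda$. Otherwise it offers the round to tier $i+1$. In either case, a group at level $j$ then moves to level $j+1$ if
\[
 (P_t)_{gg}+\sum_{s\le t}y_s(g)^2>9w^2.
\]
All of this depends only on the covariates.

The square root is operator monotone, so $P_t$ is nondecreasing. Moreover $z_t=P_t(\Sigma_t+\gamma I)\Sigma_t^{-2}a_t$ lies in the range of $P_t$. Since $\Sigma_t\succeq\gamma I$, comparing eigenvalues gives
\begin{equation}\label{eq:yz}
 \|y_t\|^2\le\gamma\,a_t^\top\Sigma_t^{-1}a_t,\qquad z_t^\top P_t^+z_t\le2\,a_t^\top\Sigma_t^{-1}a_t,
\end{equation}
where $P_t^+$ is the pseudoinverse.

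\paragraph{Step 2: bound the number of tiers and levels.}
We show by induction that at most $T_i$ rounds reach tier $i$, and that within this tier at most $N_j$ groups reach level $j$. Assume both statements for $(i,j)$, and let $A$ have columns $a_t$.

Apply \eqref{eq:factor} to the empirical distribution of $x_1,\dots,x_T$. This splits $A=A_1+A_0$ into a factorized part and a remainder with $\|A_0\|_F^2\le N_jw^2$. Group $g$ has level $j$ during a time interval $I_g$. Splitting $I_g$ into dyadic intervals writes $\ind\{t\in I_g\}$ as an inner product of a vector depending on $g$ and a vector depending on $t$, both of length at most $K\sqrt L$. Taking tensor products with $u_g$ and $v(x_t)$ bounds the trace norm: $\|A_1\|_{\rm tr}\le V'\sqrt{N_jT_i}$.

Now $\tr\Sigma_T=\sqrt\gamma\,\|[A,\sqrt\gamma I]\|_{\rm tr}$. The triangle inequality and $\sqrt{\gamma+s^2}\le\sqrt\gamma+s^2/(2\sqrt\gamma)$ give
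\[
 \tr P_T\le\sqrt\gamma\,\|A_1\|_{\rm tr}+\tfrac12\|A_0\|_F^2\le\tfrac32N_jw^2.
\]
Concavity of $M\mapsto\tr M^{1/2}$ gives $\tr\Sigma_t-\tr\Sigma_{t-1}\ge\frac\gamma2a_t^\top\Sigma_t^{-1}a_t$. Summing and using \eqref{eq:yz},
\[
 \tr P_T+\sum_t\|y_t\|^2\le\tfrac92N_jw^2,\qquad
 \sum_ta_t^\top\Sigma_t^{-1}a_t\le3T_iV'^2/w^2.
\]
By the first bound, at most $N_j/2$ groups move up. So at most $J$ levels are used in the tier. By the second bound, summed over these levels, at most $T_i/2$ rounds are passed on. This completes the induction. At most $KL^2$ pairs $(i,j)$ are used, and each round is kept by exactly one tier.

\paragraph{Step 3: define the nominal levels.}
Within a tier, stack the vectors $z_t$ of all levels into $\mathbf z_t$, and form the block diagonal matrix $\mathbf P_t$. Let $S_t$ be the sum of $\mathbf z_s(e_s-\alpha)$ over the rounds $s\le t$ kept by this tier. If it keeps round $t$, set
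\[
 \alpha_t=\alpha-\mathbf z_t^\top\mathbf P_t^+S_{t-1},\qquad\text{clipped to }[0,1].
\]
On kept rounds, $\kappa_t:=\mathbf z_t^\top\mathbf P_t^+\mathbf z_t\le2\lambda\le1$, by \eqref{eq:yz} and \eqref{eq:scales}.

\paragraph{Step 4: analyze the recursion without clipping.}
The variables $\xi_t=e_t-\alpha_t$ are martingale differences bounded by $1$. Over the kept rounds of a tier, define from $\widetilde S_0=0$
\[
 b_t=\mathbf z_t^\top\mathbf P_t^+\widetilde S_{t-1},\qquad r_t=\xi_t-b_t,\qquad\widetilde S_t=\widetilde S_{t-1}+\mathbf z_tr_t.
\]
These are linear functions of $\xi$ with deterministic coefficients. Write $\widetilde S_t=M_t\xi$. Then $M_tM_t^\top\preceq\mathbf P_t$ by induction, because
\[
 (I-\mathbf z_t\mathbf z_t^\top\mathbf P_t^+)\,\mathbf P_t\,(I-\mathbf P_t^+\mathbf z_t\mathbf z_t^\top)+\mathbf z_t\mathbf z_t^\top
 =\mathbf P_t-(1-\kappa_t)\mathbf z_t\mathbf z_t^\top.
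\]
In particular, the coefficient vector of $b_t$ has norm at most $\sqrt{2\lambda}$.

Since $\widetilde S_{t-1}$ lies in the range of $\mathbf P_{t-1}\preceq\mathbf P_t$, we also have
\[
 \widetilde S_t^\top\mathbf P_t^+\widetilde S_t-\widetilde S_{t-1}^\top\mathbf P_{t-1}^+\widetilde S_{t-1}
 \le2b_tr_t+r_t^2=2\xi_tr_t-r_t^2.
\]
The quadratic form does not increase on other rounds. Summing gives $\|r\|\le2\|\xi\|$ for every real input $\xi$. Thus the map $\xi\mapsto r$ has operator norm at most $2$.

\paragraph{Step 5: apply Azuma's inequality.}
Fix a tier, a level and a group $g$. At any time $s$ before the round after which $g$ leaves the level,
\[
 \sum_{\text{kept }t\le s}a_t(g)r_t=\widetilde S_s(g)+\sum_{\text{kept }t\le s}y_t(g)r_t,
\]
where $\widetilde S_s(g)$ is the coordinate for this level and group. By Steps~1 and~4, the right side is a linear form in $\xi$ whose coefficients have norm at most $3w+6w$.

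Azuma's inequality and a union bound show that, with probability at least $1-1/T$, all these sums are at most $K\sqrt L\,w$ in absolute value and
\[
 \max_t|b_t|\le K\sqrt{\lambda L}\le KL^2V/w\le\nu\pi.
\]
On this event, induction on $t$ shows that clipping never acts, so that $\alpha_t=\alpha-b_t$ and $r_t=e_t-\alpha$. The last round that $g$ spends at a level adds at most $1$ to the sum for that level, and later rounds add nothing. Therefore $|E_s(g)|\le KL^{5/2}w\le W/3$, by \eqref{eq:scales} with $c_0$ small. \qed

\section{Proof of Theorem~\ref{thm:feedback}}

\paragraph{Step 1: choose the covariates.}
For a fixed data sequence, let $\bar r_t$ be the mean of $e_t-\alpha$ over the algorithm's randomness, and put $z_t=\sum_{s\le t}\bar r_sX_s\in\RR^m$. This vector is a function of the data through round $t$. Each coordinate is the mean of a difference of two group sums, so \eqref{eq:constraint} gives $\|z_T\|_\infty\le2W+1$.

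The $2^m$ subset sums of the coordinates of $z_{t-1}$ lie in an interval of length at most $mT$. Two of them differ by at most $mT/(2^m-1)\le m/(2T)$. Let $X_t$ be the difference of the indicator vectors of the first such pair. Then $X_t\in\{-1,0,1\}^m$ is nonzero and $|\ip{X_t}{z_{t-1}}|\le m/(2T)$. Draw $Y_t$ uniformly and independently of the past.

\paragraph{Step 2: bound the algorithm's response to the data.}
By construction,
\[
 \|z_t\|^2\ge\|z_{t-1}\|^2+\bar r_t^2-m/T.
\]
Hence $\sum_t\bar r_t^2\le m(2W+1)^2+m\le m(2W+2)^2$ on every path. A deterministic algorithm has $|\bar r_t|\ge\nu$, which proves the second claim.

For the first claim, $e_t^*$ is a function of the data and $\EE|e_t^*-\alpha|=2\alpha(1-\alpha)$. Therefore
\[
 \EE|e_t-e_t^*|\ge\EE|\bar r_t-(e_t^*-\alpha)|\ge2\alpha(1-\alpha)-\EE|\bar r_t|.
\]
Summing over $t$ and applying the Cauchy--Schwarz inequality completes the proof. \qed

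\end{document}
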